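\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title[Mean values in CAT(0)-spaces]{Large deviations and the law of the iterated logarithm for mean values in CAT(0)-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean values of independent, identically distributed random variables in an arbitrary complete separable CAT$(0)$-space. For bounded variables we prove dimension-free upper and lower bounds for the deviation probabilities of Sturm's inductive mean value. They hold for every sample size $n$, and they match up to a displacement of order $n^{-1/2}$, a constant factor, and a factor close to one in the exponent. A large deviation principle follows. For variables with a finite second moment we prove a law of the iterated logarithm, with the exact constant, both for the inductive mean value and for the barycenter of the sample.
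\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

Our purpose is to find the exact rate of convergence in the law of large numbers for random variables with values in a CAT$(0)$-space.

Throughout, $(N,d)$ is a complete separable CAT$(0)$-space and $(Y_i)_{i=1}^\infty$ are independent $N$-valued random variables with a common law $\nu$. We assume that $\nu$ has a finite second moment and is not a Dirac measure. We denote the barycenter of a measure $\mu$ by $b(\mu)$ (see Subsection 2.1) and put
\[
o:=b(\nu),\qquad |x|:=d(o,x),\qquad \sigma^2:=\int_N|y|^2\,d\nu(y).
\]
The \emph{inductive mean value} $s_n$ is defined by $s_1:=Y_1$ and $s_n:=\gamma(1/n)$, where $\gamma:[0,1]\to N$ is the geodesic from $s_{n-1}$ to $Y_n$. We also consider the barycenter $b_n:=b(\nu_n)$ of the empirical measure $\nu_n:=\frac1n\sum_{i\le n}\delta_{Y_i}$.

K.-T. Sturm \cite[Theorem 4.7]{sturm} proved that
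\begin{equation}\label{sturmineq}
\EE|s_n|^2\le \sigma^2/n .
\end{equation}
When the support of $\nu$ has finite diameter $D$, K. Funano \cite{funano} bounded $\PP(|s_n|\ge r)$ by a constant times $e^{-nr^2/(150D^2)}$ in $\mathbb{R}$-trees, and by a constant times $e^{-nr^2/(16D^2m)}$ in $m$-dimensional Hadamard manifolds. V.-E. Brunel and J. Serres \cite{bs} obtained dimension-free bounds in all CAT$(0)$-spaces, for both $s_n$ and $b_n$. See \cite{bbs} for positive curvature bounds, and \cite{pischke} for a quantitative strong law under a first moment.

These are upper bounds, and they do not detect the geometry of $N$. The true asymptotics do depend on it. For $b_n$, large deviation principles are known \cite{hl,js}. In contrast, $s_n$ depends on the order of the sample \cite[Remark 2.6]{funano}, so it is not a function of $\nu_n$. On a manifold $s_n$ is a stochastic approximation scheme, and for such schemes one has large deviation estimates \cite{dk} and laws of the iterated logarithm \cite{pelletier}. Those results use linear coordinates and regularity of the drift. To our knowledge, neither a large deviation principle for $s_n$ nor a law of the iterated logarithm for $s_n$ or $b_n$ was known in general CAT$(0)$-spaces.

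We record the order of the sample as follows. A \emph{profile} is a measurable family $\bmu=(\mu_t)_{0<t\le1}$ of Borel probability measures on $N$ such that $\int_0^1\int|y|^2d\mu_t\,dt<\infty$. One may think of $\mu_t$ as the law which the sample imitates near the index $tn$. Given a partition $0=t_0<\dots<t_m=T\le 1$, let $\bar\mu_k$ be the average of $\mu_t$ over $(t_{k-1},t_k]$, and put
\begin{equation}\label{scheme}
z_1:=b(\bar\mu_1),\qquad z_k:=b\Big(\frac{t_{k-1}}{t_k}\delta_{z_{k-1}}+\frac{t_k-t_{k-1}}{t_k}\bar\mu_k\Big).
\end{equation}
We show in Subsection 3.1 that $z_m$ converges to a point $S_T(\bmu)$ as the mesh tends to $0$. Let $H(\mu|\nu)$ be the relative entropy, and put
\[
S(\bmu):=S_1(\bmu),\qquad H(\bmu):=\int_0^1H(\mu_t|\nu)\,dt,
\]
\[
\Delta_n(\bmu):=\max_{1\le k\le n}\frac kn\, d\big(s_k,S_{k/n}(\bmu)\big).
\]

\begin{thm}\label{mth1}
Assume that the support of $\nu$ has finite diameter $D$. Let $n\ge1$, $h>0$, $0<\theta<1$, and put
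\[
\varepsilon:=\frac{2(\sigma+D\sqrt h)}{\sqrt{\theta n}}.
\]
Then we have
\begin{equation}\label{upper}
\PP\big(\Delta_n(\bmu)\ge\varepsilon\text{ for every profile }\bmu\text{ with }H(\bmu)\le h\big)\le e^{-(1-\theta)nh}.
\end{equation}
Conversely, every profile $\bmu$ with $H(\bmu)\le h$ satisfies
\begin{equation}\label{lower}
\PP\big(\Delta_n(\bmu)<\varepsilon\big)\ge e^{-(nh+\log2)/(1-\theta)}.
\end{equation}
\end{thm}

In particular, if $\rho(h):=\sup\{|S(\bmu)|: H(\bmu)\le h\}$, then
\begin{align*}
\PP(|s_n|\ge\rho(h)+\varepsilon)&\le e^{-(1-\theta)nh},\\
\PP(|s_n|\ge\rho(h)-\varepsilon)&\ge e^{-(nh+\log 2)/(1-\theta)}.
\end{align*}
Since $h$ may depend on $n$, the single function $\rho$ governs both moderate and large deviations. The order $\sigma/\sqrt n$ of the displacement cannot be improved in general (Remark \ref{sharp}). For fixed $h$ we get an analogue of Cram\'er's theorem.

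\begin{cor}\label{ldp}
If $\nu$ has bounded support, then $(s_n)$ satisfies the large deviation principle in $N$ with speed $n$ and the good rate function
\[
I(x):=\inf\{H(\bmu): S(\bmu)=x\}.
\]
\end{cor}

Our second theorem gives the exact almost sure rate. It needs only the second moment, which is necessary already when $N=\mathbb R$. Put
\[
B(\bmu):=b\Big(\int_0^1\mu_t\,dt\Big),\qquad
\chi(\bmu)^2:=\int_0^1\!\!\int_N\Big(\frac{d\mu_t}{d\nu}-1\Big)^2d\nu\,dt,
\]
with $\chi(\bmu):=\infty$ unless $\mu_t\ll\nu$ for almost every $t$. Let $(m_n,M)$ stand for either $(s_n,S)$ or $(b_n,B)$, and define
\[
E(a):=\{M(\bmu):\chi(\bmu)\le a\},\qquad
J(r):=\inf\{\tfrac12\chi(\bmu)^2:|M(\bmu)|\ge r\}.
\]
Let $a_n:=\sqrt{2\log\log n/n}$ for $n\ge16$, and $a_n:=a_{16}$ for $n<16$.

\begin{thm}\label{mth2}
Let $\nu$ have a finite second moment. For both choices of $(m_n,M)$ the following hold.
\begin{enumerate}
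\item Almost surely, $d(m_n,E(a_n))/a_n\to0$.
\item For every deterministic sequence $x_n\in E(a_n)$, almost surely $\liminf_n d(m_n,x_n)/a_n=0$.
\item Almost surely,
\[
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;d(m_n,o)=\Lambda,
\]
where
\[
\Lambda:=\inf\Big\{\lambda>0:\sum_{n=1}^\infty\frac1n e^{-nJ(\lambda a_n)}<\infty\Big\}\le\sigma .
\]
If $a^{-1}\sup_{x\in E(a)}|x|$ has a limit as $a\to0$, then $\Lambda$ equals this limit.
\end{enumerate}
\end{thm}

Statements (1) and (2) play the role of Strassen's description of the cluster set \cite{strassen}. A series criterion like the one in (3) is familiar for sums in Banach spaces \cite{el}. We assume no local compactness, no lower curvature bound and no smoothness. In the following cases the answer can be computed.

\begin{thm}\label{mth3}
\textup{(1)} Let $N$ be a locally compact CAT$(0)$ Euclidean cone whose apex is $o$. For $|u|=1$ put $\psi_u(y):=|y|\cos\angle_o(u,y)$. Then, for both mean values,
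\[
\Lambda^2=\max\Big\{\int\psi_u^2\,d\nu:\ |u|=1,\ \int\psi_u\,d\nu=0\Big\},\qquad \max\emptyset:=0.
\]

\textup{(2)} Let $N$ be the $\mathbb R$-tree formed by finitely many half-lines glued at $o$, and let $\nu$ have bounded support. Let $\Psi_u^*$ be the Legendre transform of $\Psi_u(\lambda):=\log\int e^{\lambda\psi_u}d\nu$. Then, for $r>0$ and $|u|=1$,
\[
I(ru)=\inf_{0<\tau\le1}\tau\,\Psi_u^*(r/\tau).
\]

\textup{(3)} Let $N$ be a finite-dimensional Hadamard manifold, and let $\nu$ have bounded support. Let $A$ be the Hessian of $\frac12\int d(\cdot,y)^2d\nu(y)$ at $o$, and $\Sigma$ the covariance of $\log_oY_1$. Then
\[
\Lambda^2=\Big\|\int_0^1t^{A-1}\,\Sigma\, t^{A-1}dt\Big\|\ \text{ for }s_n,\qquad
\Lambda^2=\|A^{-1}\Sigma A^{-1}\|\ \text{ for }b_n,
\]
where $\|\cdot\|$ is the operator norm.
\end{thm}

For example, let $\nu$ be uniform on the three unit points of a tripod. Then $\Psi_u(\log 2)=0$ and $\Psi_u'(\log2)=1/3$. Hence $I(x)\ge|x|\log2$, with equality for $|x|\le1/3$, and
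\[
\PP(|s_n|\ge r)=2^{-nr+o(n)}\qquad(0<r<1/3).
\]
The exponent is linear in $r$. Part (3) agrees with the classical theory of stochastic approximation, and is included for comparison.

The proofs use the method of P. Dupuis and R. Ellis \cite{de}: one conditions on a rare event and studies the successive conditional laws. The main geometric input is a version of \eqref{sturmineq} for arbitrary dependent sequences, in which $o$ is replaced by a predictable moving point (Lemmas \ref{refine} and \ref{adapted}). Its error is $O(n^{-1/2})$ in every CAT$(0)$-space. This is negligible compared with $a_n$, so no linearization is needed.

The scheme \eqref{scheme} is a time-dependent form of the resolvent scheme for gradient flows \cite{mayer}, and Lemma \ref{refine} is close in spirit to the deterministic law of large numbers of Y. Lim and M. P\'alfia \cite{lp}. For $b_n$ we use the replacement argument of P. Escande \cite{escande}. The truncation in Subsection 3.4 follows A. de Acosta \cite{acosta}.

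\section{Preliminaries}

\subsection{Basics of CAT(0)-spaces}
A complete geodesic space $N$ is a \emph{CAT$(0)$-space} if
\begin{equation}\label{cat}
d(\gamma(t),z)^2\le(1-t)d(x,z)^2+t\,d(y,z)^2-t(1-t)d(x,y)^2
\end{equation}
for every geodesic $\gamma:[0,1]\to N$ from $x$ to $y$, every $z\in N$ and every $t\in[0,1]$. For a Borel probability measure $\mu$ with finite second moment, put
\[
F_\mu(x):=\int_Nd(x,y)^2d\mu(y),\qquad V(\mu):=\min_NF_\mu .
\]
The minimum is attained at a unique point, the \emph{barycenter} $b(\mu)$. We write $W_1$ for the $L^1$-Wasserstein distance.

\begin{thm}[{\cite[Propositions 2.4 and 4.4, Theorem 6.3]{sturm}}]
For such measures $\mu,\mu'$ and all $x,x',y,y'\in N$, we have
\begin{gather}
F_\mu(x)\ge V(\mu)+d(x,b(\mu))^2,\label{var}\\
d(b(\mu),b(\mu'))\le W_1(\mu,\mu'),\label{contr}\\
d(x,y')^2+d(x',y)^2-d(x,y)^2-d(x',y')^2\le2\,d(x,x')\,d(y,y').\label{quad}
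\end{gather}
\end{thm}

By \eqref{contr}, both $b_n$ and $s_n$ are $(1/n)$-Lipschitz functions of the sample for the $\ell^1$-distance on $N^n$ (cf.\ \cite[Lemma 3.1]{funano}). Kantorovich duality shows that $W_1$ is jointly convex and that
\begin{equation}\label{dens}
W_1(f\mu,g\mu)\le\int|f-g|\,|y|\,d\mu(y)
\end{equation}
for probability densities $f,g$.

\subsection{Relative entropy}
Let $\phi(x):=x\log x-x+1$. We put $H(f\nu|\nu):=\int\phi(f)\,d\nu$, and $H(\mu|\nu):=\infty$ if $\mu\not\ll\nu$. This is a convex function of $\mu$. Since $\phi''(x)=1/x$, we have
\begin{equation}\label{phi}
\frac{(x-1)^2}{2\max\{1,x\}}\le\phi(x)\le\frac{(x-1)^2}{2\min\{1,x\}}.
\end{equation}

We regard $Y_1,\dots,Y_n$ as the coordinates of $N^n$, so that $\PP=\nu^{\otimes n}$. Let $\FF_k$ be the $\sigma$-algebra generated by $Y_1,\dots,Y_k$. Given a probability measure $\QQ$ on $N^n$, let $Q_k$ be the conditional law of $Y_k$ given $\FF_{k-1}$. The following facts are standard (see \cite{de}):
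\begin{gather}
H(\QQ|\PP)=\sum_{k=1}^n\EE_\QQ H(Q_k|\nu),\label{chain}\\
\QQ(A)\log\frac1{\PP(A)}\le H(\QQ|\PP)+\log2\quad\text{for every event }A.\label{binary}
\end{gather}
If $\QQ=\PP(\cdot|A)$, then $H(\QQ|\PP)=-\log\PP(A)$. By \eqref{chain} and convexity, the average of the first $l$ marginals of $\QQ$ has relative entropy at most $H(\QQ|\PP)/l$.

\begin{lem}\label{moment}
If the support of $\nu$ has finite diameter $D$ and $H(\mu|\nu)\le h$, then $F_\mu(o)^{1/2}\le\sigma+D\sqrt h$.
\end{lem}
\begin{proof}
By \eqref{contr}, $|y|\le D$ on the support. For $\mu=f\nu$, Minkowski's inequality gives $F_\mu(o)^{1/2}\le\sigma+D\|\sqrt f-1\|_{L^2(\nu)}$. It remains to use $(\sqrt x-1)^2\le\phi(x)$.
\end{proof}

\section{Proof of the main theorems}

\subsection{The inductive mean value of a profile}
We begin with one step of \eqref{scheme}. Let $t\ge0$, $\tau>0$, $t':=t+\tau$ and $w\in N$, and let $\mu$ have a finite second moment. Put
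\[
w':=b\Big(\frac{t\delta_w+\tau\mu}{t'}\Big),\qquad e:=t\,d(w,w')^2+\tau F_\mu(w').
\]
Inequality \eqref{var} reads
\begin{equation}\label{evi}
t'd(x,w')^2+e\le t\,d(x,w)^2+\tau F_\mu(x)\qquad(x\in N).
\end{equation}

\begin{lem}\label{step}
For every $x\in N$, we have
\[
tt'd(x,w')^2+\tau t'F_\mu(w')-t\tau F_\mu(x)\le t^2d(x,w)^2+\tau^2V(\mu).
\]
\end{lem}
\begin{proof}
Put $p:=d(w,w')$ and $q:=d(w',b(\mu))$. Multiplying \eqref{evi} by $t$, we bound the left-hand side by
\[
t^2d(x,w)^2+\tau t'F_\mu(w')-te=t^2d(x,w)^2+\tau^2F_\mu(w')-t^2p^2 .
\]
Next we use \eqref{evi} at $x=b(\mu)$, where $d(x,w)\le p+q$. This gives
\[
\tau\big(F_\mu(w')-V(\mu)\big)\le2tpq-\tau q^2\le t^2p^2/\tau .
\]
The two estimates imply the lemma.
\end{proof}

Fix a profile $\bmu$. For a partition $\pi$ of $[0,T]$, let $z^\pi$ be the last point of \eqref{scheme}.

\begin{lem}\label{refine}
Let the intervals of $\pi$ have lengths $\tau_j$ and averages $\bar\mu_j$. If $\pi'$ refines $\pi$, then
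\[
T^2d(z^\pi,z^{\pi'})^2\le\sum_j\tau_j^2\,V(\bar\mu_j).
\]
\end{lem}
\begin{proof}
Consider one interval $(t,t']$ of $\pi$, of length $\tau$ and with average $\mu$. On it the scheme for $\pi$ moves from a point $w$ to $w'$. Let $t=t_0<\dots<t_l=t'$ be its subdivision by $\pi'$, with lengths $\ell_k$ and averages $\lambda_k$. The scheme for $\pi'$ passes through points $x=x_0,x_1,\dots,x_l$. If $t=0$, we choose $w$ and $x$ arbitrarily. Put
\[
e_k:=t_{k-1}d(x_{k-1},x_k)^2+\ell_kF_{\lambda_k}(x_k).
\]
We apply \eqref{evi} to each small step, with the test point $w'$, and add the results. We get
\begin{equation}\label{sumevi}
t'd(x_l,w')^2\le t\,d(x,w')^2+\tau F_\mu(w')-\sum_ke_k .
\end{equation}

\begin{claim}
We have $\sum_ke_k\ge(t\tau/t')F_\mu(x)$.
\end{claim}
\begin{proof}
We may assume that $t>0$. Let $u_k:=F_{\lambda_k}(x)^{1/2}$ and $r_0:=0$, and define inductively
\[
v_k:=\max\{u_k,r_{k-1}\},\qquad r_k:=(t_{k-1}r_{k-1}+\ell_kv_k)/t_k .
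\]
By \eqref{contr} and induction, $d(x_k,x)\le r_k$. Minkowski's inequality therefore gives
\[
0\le v_k-r_{k-1}\le F_{\lambda_k}(x_{k-1})^{1/2}\le d(x_{k-1},x_k)+F_{\lambda_k}(x_k)^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\[
e_k\ge\frac{t_{k-1}\ell_k}{t_k}(v_k-r_{k-1})^2=\ell_kv_k^2+t_{k-1}r_{k-1}^2-t_kr_k^2 .
\]
Since $t'r_l=\sum_k\ell_kv_k$, we have $t'r_l^2\le(\tau/t')\sum_k\ell_kv_k^2$. Hence
\[
\sum_ke_k\ge\frac t{t'}\sum_k\ell_kv_k^2\ge\frac t{t'}\sum_k\ell_ku_k^2=\frac{t\tau}{t'}F_\mu(x).\qedhere
\]
\end{proof}

Inequality \eqref{sumevi}, the claim and Lemma \ref{step} yield
\[
t'^2d(x_l,w')^2\le t^2d(x,w)^2+\tau^2V(\mu).
\]
Summing over the intervals of $\pi$ proves the lemma.
\end{proof}

The bound in Lemma \ref{refine} is at most the mesh of $\pi$ times $\int_0^1F_{\mu_t}(o)\,dt$. Any two partitions have a common refinement, and $N$ is complete. Hence the limit $S_T(\bmu)$ exists, and
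\begin{equation}\label{error}
T^2d(z^\pi,S_T(\bmu))^2\le\sum_j\tau_j^2\,V(\bar\mu_j).
\end{equation}

We record three further properties. First, a constant profile $\mu_t\equiv\mu$ has $S(\bmu)=B(\bmu)=b(\mu)$. Second, $S_T(\bmu)=S((\mu_{Tt})_t)$, and the profile $(\mu_{Tt})_t$ has entropy at most $H(\bmu)/T$. Third, by \eqref{contr}, the schemes for two profiles satisfy
\[
t_kd(z_k,z_k')\le t_{k-1}d(z_{k-1},z_{k-1}')+(t_k-t_{k-1})W_1(\bar\mu_k,\bar\mu_k').
\]
It follows that
\begin{equation}\label{lip}
d(M(\bmu),M(\bmu'))\le\int_0^1W_1(\mu_t,\mu_t')\,dt
\end{equation}
for $M=S$. For $M=B$, \eqref{lip} is immediate from \eqref{contr}.

\subsection{Deviation probabilities}

\begin{lem}\label{adapted}
Let $\QQ$ be a probability measure on $N^n$ with $\bar\sigma^2:=\frac1n\sum_k\EE_\QQ|Y_k|^2<\infty$. Let $\bmu$ be a random profile whose restriction to $(\frac{k-1}n,\frac kn]$ is $\FF_{k-1}$-measurable and has average $Q_k$, for each $k$. Then, for every $\varepsilon>0$,
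\[
\QQ(\Delta_n(\bmu)\ge\varepsilon)\le\frac{4\bar\sigma^2}{n\varepsilon^2}.
\]
\end{lem}
\begin{proof}
Let $z_k$ be given by \eqref{scheme} with $t_k=k/n$. Then $z_k$ is $\FF_{k-1}$-measurable. Put $s_0:=z_0:=o$. We use \eqref{cat}, and then Lemma \ref{step} with $t=k-1$ and $\tau=1$:
\begin{align*}
k^2\EE_\QQ[d(s_k,z_k)^2|\FF_{k-1}]
&\le k(k-1)d(s_{k-1},z_k)^2+kF_{Q_k}(z_k)-(k-1)F_{Q_k}(s_{k-1})\\
&\le(k-1)^2d(s_{k-1},z_{k-1})^2+V(Q_k).
\end{align*}
Thus $k^2d(s_k,z_k)^2-\sum_{i\le k}V(Q_i)$ is a supermartingale. Also $\sum_i\EE_\QQ V(Q_i)\le n\bar\sigma^2$.

Let $\zeta$ be the first $k$ with $k\,d(s_k,S_{k/n}(\bmu))\ge n\varepsilon$, and let $\zeta:=n$ if there is none. Optional stopping and \eqref{error} give, respectively,
\[
\EE_\QQ[\zeta^2d(s_\zeta,z_\zeta)^2]\le n\bar\sigma^2,\qquad
\EE_\QQ[\zeta^2d(z_\zeta,S_{\zeta/n}(\bmu))^2]\le n\bar\sigma^2 .
\]
Hence $\EE_\QQ[\zeta^2d(s_\zeta,S_{\zeta/n}(\bmu))^2]\le4n\bar\sigma^2$, and Chebyshev's inequality finishes the proof.
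\end{proof}

\begin{proof}[Proof of Theorem \ref{mth1}]
If $H(\QQ|\PP)\le nh$, then Lemma \ref{moment} gives $\bar\sigma\le\sigma+D\sqrt h$. The bound in Lemma \ref{adapted} is then at most $\theta$.

Let $A$ be the event in \eqref{upper}; it is a closed subset of $N^n$. Suppose that $\PP(A)>e^{-(1-\theta)nh}$, and put $\QQ:=\PP(\cdot|A)$. Then $H(\QQ|\PP)<(1-\theta)nh$. Define a random profile by $\mu_t:=Q_{\lceil nt\rceil}$. With $\QQ$-probability at least $1-\theta$ we have $\Delta_n(\bmu)<\varepsilon$, and on $A$ this forces $H(\bmu)>h$. By \eqref{chain},
\[
H(\QQ|\PP)=n\,\EE_\QQ H(\bmu)\ge(1-\theta)nh,
\]
which is a contradiction.

For \eqref{lower}, let $\QQ:=\bar\mu_1\otimes\dots\otimes\bar\mu_n$, where the $\bar\mu_k$ are the averages of $\bmu$ over $n$ equal intervals. By convexity, $H(\QQ|\PP)\le nh$. Hence $\QQ(\Delta_n(\bmu)<\varepsilon)\ge1-\theta$, and \eqref{binary} gives \eqref{lower}.
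\end{proof}

\begin{proof}[Proof of Corollary \ref{ldp}]
We first show that $K_h:=\{S(\bmu):H(\bmu)\le h\}$ is compact. The densities of the profiles with $H(\bmu)\le h$ form a closed, convex, uniformly integrable subset of $L^1(dt\otimes\nu)$. This set is therefore weakly sequentially compact. Along a weakly convergent sequence, the average over any fixed interval converges setwise. Since the support is bounded, it also converges in $W_1$. Thus each $z^\pi$ is sequentially continuous on this set. By \eqref{error}, $S$ is a uniform limit of such maps, so $K_h$ is compact. Consequently $\{I\le h\}=\bigcap_{h'>h}K_{h'}$ is compact.

If $C\subset N$ is closed and $0<h<\inf_CI$, then $C$ is at positive distance from $K_h$. By \eqref{upper}, $\PP(s_n\in C)\le e^{-(1-\theta)nh}$ for large $n$. If $U$ is open and $h>\inf_UI$, then $U$ contains a point of $K_h$, and \eqref{lower} bounds $\PP(s_n\in U)$ from below for large $n$. It remains to let $\theta\to0$ and to let $h$ tend to the infimum in each case.
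\end{proof}

\begin{rem}\label{sharp}
By \eqref{lip} and Pinsker's inequality, $\rho(h)\le D\sqrt{h/2}$. So Theorem \ref{mth1} contains a dimension-free Gaussian upper bound.

To see that a displacement is needed, let $\nu$ be uniform on the $2m$ signed coordinate vectors of $\mathbb R^m$, so that $\sigma=1$. For a unit vector $w$ we have $\log\int e^{\lambda\langle w,y\rangle}d\nu\le m^{-1}\cosh\lambda$. The variational formula for entropy gives $\rho(h)\le(h+m^{-1}\cosh\lambda)/\lambda$ for all $\lambda>0$. Hence $\rho(h)\to0$ as $m\to\infty$, whereas $\PP(|s_n|=n^{-1/2})\to1$.
\end{rem}

\subsection{Estimates common to the two mean values}
From now on $(m_n,M)$ is either $(s_n,S)$ or $(b_n,B)$, and
\[
K_h(\nu):=\{M(\bmu):H(\bmu)\le h\}.
\]

\begin{lem}[{cf.\ \cite{escande,bs}}]\label{swap}
Let $Z_1,\dots,Z_l,Z'$ be square integrable random points whose joint law is unchanged when $Z_i$ and $Z'$ are exchanged. Then the barycenter $\beta$ of $Z_1,\dots,Z_l$ satisfies
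\[
\EE[d(\beta,Z')^2-d(\beta,Z_i)^2]\le4\,\EE|Z_i|^2/l .
\]
\end{lem}
\begin{proof}
Let $\beta'$ be the barycenter obtained by replacing $Z_i$ with $Z'$. By symmetry, twice the left-hand side equals
\[
\EE[d(\beta,Z')^2+d(\beta',Z_i)^2-d(\beta,Z_i)^2-d(\beta',Z')^2].
\]
By \eqref{quad} and \eqref{contr}, this is at most $2\,\EE d(Z_i,Z')^2/l\le8\,\EE|Z_i|^2/l$.
\end{proof}

\begin{lem}\label{indep}
Let $\bmu$ be a profile, $\bar\sigma^2:=\int_0^1F_{\mu_t}(o)\,dt$, and $\QQ$ the product of the averages of $\bmu$ over $n$ equal intervals. Then $H(\QQ|\PP)\le nH(\bmu)$, and for every $\varepsilon>0$,
\[
\QQ\big(d(m_n,M(\bmu))\ge\varepsilon\big)\le\frac{4\bar\sigma^2}{n\varepsilon^2}.
\]
\end{lem}
\begin{proof}
The entropy bound follows from convexity. For $s_n$ we apply Lemma \ref{adapted}. For $b_n$, put $\mu:=\int_0^1\mu_t\,dt$. Apply Lemma \ref{swap} with an independent copy of $Y_i$, and average over $i$. This gives
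\[
\EE_\QQ F_\mu(b_n)\le\EE_\QQ V(\nu_n)+4\bar\sigma^2/n.
\]
Since $\EE_\QQ V(\nu_n)\le\EE_\QQ F_{\nu_n}(b(\mu))=V(\mu)$, inequality \eqref{var} gives $\EE_\QQ d(b_n,b(\mu))^2\le4\bar\sigma^2/n$.
\end{proof}

\begin{lem}\label{block}
Let the support of $\nu$ have finite diameter $D$. Let $h>0$, $0<\theta<1$, $n\ge2/\theta$ and $\varepsilon\ge12(\sigma+D\sqrt h)/(\theta\sqrt n)$. Then
\[
\PP\Big(\max_{n\le k\le2n}d(m_k,K_h(\nu))\ge\varepsilon\Big)\le e^{-(1-\theta)nh}.
\]
\end{lem}
\begin{proof}
For $s_n$, apply \eqref{upper} with $2n$ and $h/2$ in place of $n$ and $h$. The assertion follows because $S_T(\bmu)\in K_h(\nu)$ whenever $T\ge1/2$ and $H(\bmu)\le h/2$.

For $b_n$, suppose that the event $A\subset N^{2n}$ in question has larger probability. Put $\QQ:=\PP(\cdot|A)$, so that $H(\QQ|\PP)<(1-\theta)nh$. Let $\zeta$ be the \emph{last} $k\in[n,2n]$ with $d(b_k,K_h(\nu))\ge\varepsilon$. Given $\zeta=k$, the variables $Y_1,\dots,Y_k$ are exchangeable. In particular, $Y_1,\dots,Y_n$ are exchangeable under $\QQ$. By Lemma \ref{moment},
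\[
\bar\sigma^2:=\EE_\QQ|Y_1|^2\le(\sigma+D\sqrt h)^2.
\]
Let $l:=\lfloor\theta n/2\rfloor\ge\theta n/4$ and $G:=d(b_l,Y_{l+1})^2-V(\nu_l)$. Lemma \ref{swap} gives $\EE_\QQ G\le4\bar\sigma^2/l$.

We first compare $b_l$ with $b_\zeta$. Write $\EE_k$ for the expectation under $\QQ(\cdot|\zeta=k)$. By exchangeability,
\begin{align*}
\EE_kF_{\nu_k}(b_l)&=\EE_kV(\nu_l)+(1-l/k)\EE_kG,\\
\EE_kV(\nu_k)&=\EE_kF_{\nu_l}(b_k)\ge\EE_kV(\nu_l).
\end{align*}
Hence \eqref{var} gives $0\le\EE_kd(b_l,b_k)^2\le(1-l/k)\EE_kG$. Averaging over $k$, we get $\EE_\QQ d(b_l,b_\zeta)^2\le\EE_\QQ G$.

Next we compare $b_l$ with $b(\mu)$, where $\mu:=Q_{l+1}$. Given $\FF_l$, each of $Y_{l+1},\dots,Y_n$ has law $\mu$. If $\nu'$ is the empirical measure of $Y_{l+1},\dots,Y_{2l}$, then
\[
\EE_\QQ V(\mu)=\EE_\QQ F_{\nu'}(b(\mu))\ge\EE_\QQ V(\nu')=\EE_\QQ V(\nu_l).
\]
By \eqref{var}, $\EE_\QQ d(b_l,b(\mu))^2\le\EE_\QQ[F_\mu(b_l)-V(\mu)]\le\EE_\QQ G$.

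Altogether,
\[
\EE_\QQ d(b_\zeta,b(\mu))^2\le\frac{64\bar\sigma^2}{\theta n}\le\frac{\theta\varepsilon^2}2.
\]
So with $\QQ$-probability at least $1-\theta/2$ we have $b(\mu)\notin K_h(\nu)$, and hence $H(\mu|\nu)>h$. Since $\mu=\EE_\QQ[Q_i|\FF_l]$ for $l<i\le n$, convexity and \eqref{chain} give
\[
H(\QQ|\PP)\ge(n-l)\,\EE_\QQ H(\mu|\nu)\ge(1-\theta/2)^2nh\ge(1-\theta)nh.
\]
This is a contradiction.
\end{proof}

\subsection{The law of the iterated logarithm}
Now $\nu$ is only assumed to have a finite second moment. Put
\[
\omega(R):=\Big(\int_{|y|>R}|y|^2d\nu\Big)^{1/2},
\]
which tends to $0$ as $R\to\infty$. Let $0\le a<a'$. Replacing $\mu_t$ by $\nu+(a/a')(\mu_t-\nu)$, and using \eqref{lip} and \eqref{dens}, we see that
\begin{equation}\label{shrink}
\text{every }x'\in E(a')\text{ is within }\sigma(a'-a)\text{ of some }x\in E(a).
\end{equation}
Since $E(0)=\{o\}$, this gives $J(r)\ge r^2/(2\sigma^2)$, and hence $\Lambda\le\sigma$.

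Given $1<q\le2$, put $n_j:=\lceil q^j\rceil$ and $\alpha_j:=a_{n_j}$. Note that $n_{j+1}\le2n_j$ and $n_j\alpha_j^2/2=\log j+O(1)$.

\begin{prop}\label{bc}
Let $0<c_j\le2$ for all $j$.
\begin{enumerate}
\item If $\sum_jj^{-c_j^2}<\infty$, then almost surely
\[
\max_{n_j\le k\le2n_j}d(m_k,E(c_j\alpha_j))=o(\alpha_j).
\]
\item Let $\mathcal J\subset\mathbb N$ satisfy $\sum_{j\in\mathcal J}j^{-c_j^2}=\infty$, and let $x_j\in E(c_j\alpha_j)$ for $j\in\mathcal J$. Then almost surely
\[
\liminf_{j\to\infty,\ j\in\mathcal J}d(m_{n_j},x_j)/\alpha_j=0.
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof of \textup{(1)}]
Fix $0<\eta<1/4$ and put $R_j:=\eta^2/\alpha_j$. Let $T_j(y):=y$ if $|y|\le R_j$, and $T_j(y):=o$ otherwise. Let $\nu^j:=(T_j)_*\nu$, and let $m_k^j$ be the mean value of $T_j(Y_1),\dots,T_j(Y_k)$.

\emph{Step 1: truncation.} Put $\xi_i:=|Y_i|1_{\{2a_i|Y_i|>\eta^2\}}$. The sequence $(a_i)$ is nonincreasing, and $\sum_{i\le l}(ia_i)^{-1}\le C/a_l$ for a universal constant $C$. Therefore
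\[
\sum_i\frac{\EE\xi_i}{ia_i}\le\frac{2C\sigma^2}{\eta^2}<\infty .
\]
By Kronecker's lemma, $\sum_{i\le n}\xi_i=o(na_n)$ almost surely. For $i\le2n_j$ we have $\alpha_j\le2a_i$, so $d(Y_i,T_j(Y_i))\le\xi_i$. The Lipschitz property of the mean values now gives
\begin{equation}\label{st1}
\max_{n_j\le k\le2n_j}d(m_k,m_k^j)=o(\alpha_j)\quad\text{almost surely}.
\end{equation}

\emph{Step 2: the truncated variables.} Apply Lemma \ref{block} to $\nu^j$ with
\[
n=n_j,\qquad \theta=\eta,\qquad h=h_j:=\frac{c_j^2\alpha_j^2}{2(1-\eta)}.
\]
We have $V(\nu^j)\le\sigma^2$, the support of $\nu^j$ has diameter at most $2R_j$, and $R_j\sqrt{h_j}$ is bounded. So we may take $\varepsilon=O(n_j^{-1/2})=o(\alpha_j)$. The exceptional probability is $O(j^{-c_j^2})$. By the Borel--Cantelli lemma,
\begin{equation}\label{st2}
\max_{n_j\le k\le2n_j}d(m_k^j,K_{h_j}(\nu^j))=o(\alpha_j)\quad\text{almost surely}.
\end{equation}

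\emph{Step 3: from entropy to $\chi$.} Let $\mu_t=f_t\nu^j$ be a profile, put $H_t:=H(\mu_t|\nu^j)$, and suppose that $\int_0^1H_t\,dt\le h_j$. Define
\[
g_t:=(f_t-1)1_{\{|f_t-1|\le\eta\}},\qquad\tilde f_t:=1+g_t-\int g_t\,d\nu^j .
\]
Then $\tilde f_t$ is a probability density bounded by $2$. By \eqref{phi},
\[
\int(\tilde f_t-1)^2d\nu^j\le2(1+\eta)H_t,\qquad\int|f_t-1-g_t|\,d\nu^j\le\frac{3H_t}\eta .
\]
Since $\int(f_t-1)\,d\nu^j=0$, the second bound gives $\int|f_t-\tilde f_t|\,d\nu^j\le6H_t/\eta$.

Put $\mu_t':=(\tilde f_t\circ T_j)\nu$, so that $(T_j)_*\mu_t'=\tilde f_t\nu^j$. Then
\[
\chi(\bmu')\le\sqrt{2(1+\eta)h_j}\le(1+2\eta)c_j\alpha_j.
\]
By \eqref{lip} and \eqref{dens},
\[
d(M(\bmu),M(\bmu'))\le\frac{6R_jh_j}\eta+\frac{2\omega(R_j)^2}{R_j}\le(16\eta+o(1))\alpha_j .
\]
In view of \eqref{shrink}, every point of $K_{h_j}(\nu^j)$ is within $(16\eta+4\sigma\eta+o(1))\alpha_j$ of $E(c_j\alpha_j)$. We combine this with \eqref{st1} and \eqref{st2}, and let $\eta\to0$ along a sequence.
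\end{proof}

\begin{proof}[Proof of \textup{(2)}]
Fix $0<\eta<1/4$, and choose $p\in\mathbb N$ with $q^{-p}<\eta^2$. The series diverges on some residue class modulo $p$, so we may assume that $\mathcal J$ lies in one class. After discarding finitely many indices, we have $t_j:=n_{j-p}/n_j\le\eta^2$ for $j\in\mathcal J$.

For $j\in\mathcal J$ write $x_j=M(\bmu)$, where $\mu_t=f_t\nu$ and $\chi:=\chi(\bmu)\le c_j\alpha_j$. Define $g_t$ as in Step 3. Let $\tilde\mu_t:=\tilde f_t\nu$, where
\[
\tilde f_t:=1\quad(t\le t_j),\qquad
\tilde f_t:=1+(1-2\eta)\Big(g_t-\int g_t\,d\nu\Big)\quad(t>t_j).
\]
Since $|\tilde f_t-1|\le2\eta$, inequality \eqref{phi} gives
\begin{equation}\label{cost}
H(\tilde\bmu)\le(1-2\eta)c_j^2\alpha_j^2/2 .
\end{equation}

We next bound the distance from $x_j$ to $M(\tilde\bmu)$. The function $u_t:=f_t-1-g_t$ satisfies
\[
\iint|u_t|\,d\nu\,dt\le\frac{\chi^2}\eta,\qquad
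\iint|u_t||y|\,d\nu\,dt\le\frac{R\chi^2}\eta+\omega(R)\chi
\]
for every $R>0$. For $t>t_j$ we have
\[
f_t-\tilde f_t=u_t+2\eta g_t-(1-2\eta)\int u_t\,d\nu.
\]
The times $t\le t_j$ contribute at most $\sigma\sqrt{t_j}\,\chi\le\eta\sigma\chi$ to $\iint|f_t-\tilde f_t||y|\,d\nu\,dt$. Taking $R=\alpha_j^{-1/2}$ and using \eqref{lip} and \eqref{dens}, we obtain
\begin{equation}\label{near}
d(x_j,M(\tilde\bmu))\le3\eta\sigma\chi+\frac{(R+\sigma)\chi^2}\eta+\omega(R)\chi\le(6\eta\sigma+o(1))\alpha_j .
\end{equation}

Let $\QQ_j$ be the product measure of Lemma \ref{indep} for $\tilde\bmu$ and $n=n_j$, and put
\[
A_j:=\{d(m_{n_j},M(\tilde\bmu))<\eta\alpha_j\}.
\]
Here $\bar\sigma^2\le2\sigma^2$ and $n_j\alpha_j^2\to\infty$, so $\QQ_j(A_j)\to1$. The first $n_{j-p}$ factors of $\QQ_j$ equal $\nu$. Hence the events
\[
G_j:=\{\QQ_j(A_j|\FF_{n_{j-p}})\ge1-2\eta\}
\]
satisfy $\PP(G_j)=\QQ_j(G_j)\to1$. On $G_j$, apply \eqref{binary} to the remaining coordinates and use \eqref{cost}. This gives
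\[
\PP(A_j|\FF_{n_{j-p}})\ge\tfrac14e^{-n_jc_j^2\alpha_j^2/2}\,1_{G_j}\ge c\,j^{-c_j^2}1_{G_j}
\]
with a constant $c>0$.

The sum $Z:=\sum_{j\in\mathcal J}j^{-c_j^2}1_{G_j}$ is almost surely infinite. Indeed, if $\PP(Z\le L)>0$ for some finite $L$, then
\[
L\ge\sum_{j\in\mathcal J}j^{-c_j^2}\,\PP(G_j\cap\{Z\le L\})=\infty.
\]
By L\'evy's conditional Borel--Cantelli lemma, infinitely many $A_j$ occur almost surely. By \eqref{near}, the lower limit in (2) is then at most $\eta(1+6\sigma)$. Let $\eta\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mth2}]
For large $j$ and $n_j\le k\le n_{j+1}$ we have $a_k\le\alpha_j\le qa_k$. Proposition \ref{bc}(1) with $c_j=q$, together with \eqref{shrink}, gives
\[
\limsup_k d(m_k,E(a_k))/a_k\le\sigma(q^2-1)\quad\text{almost surely}.
\]
Letting $q\to1$ proves (1). Statement (2) follows from Proposition \ref{bc}(2) with $c_j=1$.

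For (3), fix $\lambda>0$ and define $\gamma_j\in(0,\infty]$ by $\gamma_j^2\alpha_j^2/2=J(\lambda\alpha_j)$. We shall use that $J$ is nondecreasing, that $n_{j+1}\le q^2n_j$ for large $j$, and that $\sum_{n_j\le n<n_{j+1}}1/n\to\log q$.

Suppose that $\lambda>\Lambda$. For large $j$ and $n_j\le n<n_{j+1}$,
\[
nJ(\lambda a_n)\le q^2\gamma_j^2\log\log n_j.
\]
Hence $c_j:=\min\{q\gamma_j,2\}$ satisfies $\sum_jj^{-c_j^2}<\infty$. Since $c_j/q^2<\gamma_j$, every $x\in E(c_j\alpha_j/q^2)$ has $|x|<\lambda\alpha_j$. By \eqref{shrink} and Proposition \ref{bc}(1),
\[
\limsup_n|m_n|/a_n\le q\big(\lambda+2\sigma(1-q^{-2})\big)\quad\text{almost surely}.
\]

Suppose that $\lambda<\Lambda$. For large $j$ and $n_{j-1}\le n<n_j$,
\[
nJ(\lambda a_n)\ge q^{-2}\gamma_j^2\log\log n_j.
\]
Put $\mathcal J:=\{j:\gamma_j\le2q\}$, and $c_j:=\gamma_j/q$ for $j\in\mathcal J$. The indices outside $\mathcal J$ contribute a finite amount to the divergent series in the definition of $\Lambda$. So $\sum_{j\in\mathcal J}j^{-c_j^2}=\infty$. For $j\in\mathcal J$, the set $E(q\gamma_j\alpha_j)$ contains a point $x$ with $|x|\ge\lambda\alpha_j$. By \eqref{shrink}, there is $x_j\in E(c_j\alpha_j)$ with $|x_j|\ge(\lambda-2\sigma(q^2-1))\alpha_j$. Proposition \ref{bc}(2) gives
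\[
\limsup_n|m_n|/a_n\ge\lambda-2\sigma(q^2-1)\quad\text{almost surely}.
\]
Letting $q\to1$ and $\lambda\to\Lambda$ in the two cases identifies the upper limit.

Finally, suppose that $a^{-1}\sup_{x\in E(a)}|x|\to\kappa$ as $a\to0$. Then $J(r)/r^2\to1/(2\kappa^2)\in(0,\infty]$ as $r\to0$. So $nJ(\lambda a_n)/\log\log n\to\lambda^2/\kappa^2$, and $\Lambda=\kappa$.
\end{proof}

\subsection{Cones, $\mathbb R$-trees and Hadamard manifolds}
For a profile $\mu_t=f_t\nu$ we put $\delta_t:=\|f_t-1\|_{L^2(\nu)}$, so that $\chi^2=\int_0^1\delta_t^2\,dt$.

\begin{proof}[Proof of Theorem \ref{mth3}]
(1) Let $\kappa^2$ be the stated maximum. In a cone,
\[
F_\mu(ru)=r^2-2r\int\psi_u\,d\mu+F_\mu(o).
\]
Hence $|b(\mu)|=\max_u(\int\psi_u\,d\mu)_+$, which is a convex function of $\mu$. Applying this to \eqref{scheme}, or directly to $B$, we get $|M(\bmu)|\le\int_0^1|b(\mu_t)|\,dt$.

Since $b(\nu)=o$, we have $\int\psi_u\,d\nu\le0$ for all $u$. Given $\eta>0$, compactness of the unit sphere provides $c>0$ such that every $u$ satisfies $\|\psi_u\|_{L^2(\nu)}\le\kappa+\eta$ or $\int\psi_u\,d\nu\le-c$. Therefore
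\[
|b(\mu_t)|\le\max\{(\kappa+\eta)\delta_t,\ \sigma\delta_t-c\}\le(\kappa+\eta)\delta_t+\frac{\sigma^2\delta_t^2}{4c},
\]
and $\sup_{x\in E(a)}|x|\le(\kappa+\eta)a+O(a^2)$.

If $\kappa>0$, take a maximizing $u$. There is a bounded function $g$ with $\int g\,d\nu=0$, $\|g\|_{L^2(\nu)}=1$ and $\int g\psi_u\,d\nu\ge\kappa-\eta$. For small $a$, the constant profile $(1+ag)\nu$ gives a point $x\in E(a)$ with $|x|\ge(\kappa-\eta)a$. Thus $a^{-1}\sup_{x\in E(a)}|x|\to\kappa$, and $\Lambda=\kappa$.

(2) For distinct unit points $u,u'$ we have $\psi_u+\psi_{u'}\le0$. So $\int\psi_u\,d\mu$ is positive for at most one $u$, and
\[
\psi_u(b(\mu))_+=\Big(\int\psi_u\,d\mu\Big)_+.
\]
In the scheme \eqref{scheme}, the numbers $w_k:=t_k\psi_u(z_k)_+$ therefore satisfy
\[
w_k\le\Big(w_{k-1}+\int_{t_{k-1}}^{t_k}\!\int\psi_u\,d\mu_t\,dt\Big)_+,\qquad w_0=0,
\]
with equality if $\psi_u(z_{k-1})\ge0$. If $S(\bmu)=ru$, it follows that
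\[
r\le\int_{1-\tau}^1\int\psi_u\,d\mu_t\,dt\quad\text{for some }\tau\in(0,1].
\]
Recall that $\Psi_u^*(v)=\inf\{H(\mu|\nu):\int\psi_u\,d\mu=v\}$. This function is convex, and it is nondecreasing on $[0,\infty)$ because $\int\psi_u\,d\nu\le0$. By Jensen's inequality, $H(\bmu)\ge\tau\Psi_u^*(r/\tau)$.

Conversely, let $\int\psi_u\,d\mu=r/\tau$. The profile equal to $\nu$ on $(0,1-\tau]$ and to $\mu$ afterwards has $S(\bmu)=ru$ and $H(\bmu)=\tau H(\mu|\nu)$. This proves (2).

(3) We identify $N$ with $T_oN$ by $\log_o$. For profiles with $\chi<\infty$, all points of \eqref{scheme} lie in a fixed compact ball. Let $L(z,y)$ be the vector $\log_zy$ in these coordinates. It is smooth, $L(0,y)=y$, and $L(z,y)=y-z+O(|y-z|^2)$. For $\mu=f\nu$, uniformly on the ball,
\begin{equation}\label{taylor}
\int L(z,y)\,d\mu(y)=-Az+\int(f-1)y\,d\nu+O\big(|z|^2+\|f-1\|_{L^2(\nu)}^2\big).
\end{equation}

Put $g_t:=\int(f_t-1)y\,d\nu$. Take $t_k=k/n$, and let $\bar g_k$ and $\bar\delta_k$ be the averages of $g_t$ and $\delta_t$ over the $k$-th interval. The point $z_k$ solves
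\[
(k-1)L(z_k,z_{k-1})+\int L(z_k,y)\,d\bar\mu_k(y)=0.
\]
By \eqref{contr}, $|z_k-z_{k-1}|=O(1/k)$. With $P_k:=k(k-1+A)^{-1}$, formula \eqref{taylor} therefore gives
\[
kz_k=P_k\big((k-1)z_{k-1}+\bar g_k+e_k\big),\qquad e_k=O(|z_k|^2+\bar\delta_k^2+1/k).
\]

Comparison with the constant profile $\nu$ gives $|z_k|\le\frac\sigma k\sum_{i\le k}\bar\delta_i$. By Hardy's inequality,
\[
\frac1n\sum_k|e_k|=O\Big(\chi^2+\frac{\log n}n\Big).
\]
Since $A\ge1$ by \eqref{cat}, we have $\|P_k\|\le1$. Moreover, $P_n\cdots P_{\lceil tn\rceil}\to t^{A-1}$ for every $t\in(0,1]$. Letting $n\to\infty$, we obtain
\[
S(\bmu)=\int_0^1t^{A-1}g_t\,dt+O(\chi^2).
\]
Directly from \eqref{taylor}, we also have $B(\bmu)=\int_0^1A^{-1}g_t\,dt+O(\chi^2)$.

Write $C_t$ for $t^{A-1}$ or $A^{-1}$, respectively, and put $\Gamma:=\int_0^1C_t\Sigma C_t\,dt$. For a unit vector $w$,
\[
\Big\langle w,\int_0^1C_tg_t\,dt\Big\rangle=\iint(f_t-1)\langle C_tw,y\rangle\,d\nu\,dt\le\chi\,\langle\Gamma w,w\rangle^{1/2}.
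\]
Equality holds when $f_t-1$ is a small positive multiple of $\langle C_tw,y\rangle$. This choice defines a profile, because the latter function is bounded and has $\nu$-mean zero. Hence $\sup_{x\in E(a)}|x|=a\|\Gamma\|^{1/2}+O(a^2)$, and Theorem \ref{mth2}(3) gives $\Lambda^2=\|\Gamma\|$.
\end{proof}

\end{document}
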